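\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{\LARGE \bf A Short Proof of the Small Gain and Popov Guaranteed Cost
Bounds for Uncertain Linear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the coherent guaranteed cost
control theorems of Xiang, Petersen and Dong. The systems considered are linear
quantum systems with a constant quadratic perturbation of the Hamiltonian,
vacuum inputs and finite initial second moments. After one computation with the
generator, the small gain theorem and the Popov theorem each follow by
multiplying the given linear matrix inequality on both sides by an explicit
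block column. The proof also halves the Popov term in the cost bound. An example
shows that the coefficient of this term cannot be lowered further in general.
\end{abstract}

\section{INTRODUCTION}

The Hamiltonian of a quantum device is seldom known exactly, and robustness is
therefore a basic concern in quantum feedback control; e.g., see \cite{JNP},
\cite{SPJ}. For open systems described by a triple $(S,L,H)$, the dissipativity
theory of \cite{JG} has led to a small gain stability condition \cite{PUJ} and a
Popov stability condition \cite{JPU}. The paper \cite{XPD} by Xiang, Petersen
and Dong has turned both conditions into bounds on a quadratic cost. Its main
results, Theorems 3 and 4, give linear matrix inequalities (LMIs) whose
solutions define a controller Hamiltonian with a guaranteed cost.

The proofs in \cite{XPD} treat the uncertainty at the level of operators. Two
auxiliary classes of Hamiltonians are defined by commutator decompositions, and
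an operator dissipation inequality is needed for each class. The quadratic
perturbations are placed in these classes by two results of \cite{PUJ} and
\cite{JPU}. Four lemmas of operator identities then translate the dissipation
inequalities into Riccati inequalities, which are related to the LMIs by Schur
complements. The paper \cite{XPD2} follows the same route in the small gain
case, and we know of no shorter proof in the literature.

In this paper, we prove the same theorems without the auxiliary classes, their
dissipation inequalities or the Riccati inequalities. For each value of the
uncertainty, the whole closed loop is a linear quantum system. Hence, operators
are needed only once, to show that a matrix Lyapunov inequality bounds the cost
(Lemma \ref{lem:cost}). For each LMI $\Lambda\le0$, we then write down a block
column $Z$ such that $Z^\dag\Lambda Z$ is the left side of this Lyapunov
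inequality plus a visibly non-negative term. The small gain design theorem uses
only Lemma \ref{lem:cost}. The Popov design theorem also uses the expansion of
one matrix product (Lemma \ref{lem:popov}). No result of \cite{PUJ}, \cite{JPU}
or \cite{XPD} is assumed. The argument allows non-strict LMIs, and it replaces
the coefficient $4\theta/\gamma$ in the Popov bound of \cite{XPD} by
$2\theta/\gamma$.

The tools used here are known. The paper \cite{SPJ} has reduced a quantum
guaranteed cost problem to a classical one through second moments, in the case
of measurement feedback on a finite horizon; see also \cite[Lemma 6.2]{JNP}. The
product rule in Lemma \ref{lem:cost} goes back to Lindblad \cite{Lindblad}. Our
Popov Lyapunov matrix represents the operator $V+\theta H_2$ of \cite{JPU},
where the cancellation used in Lemma \ref{lem:popov} also appears. Classical
guaranteed cost bounds based on fixed and on parameter-dependent Lyapunov
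matrices can be found in \cite{PM} and \cite{HB}, respectively. Evaluating an
LMI along the uncertainty is the elementary direction of the S-procedure
\cite{Boyd}. Our contribution is the resulting direct proof, together with the
sharp Popov coefficient.

Section \ref{sec:sys} describes the systems and proves the cost lemma, and
Section \ref{sec:pert} introduces the perturbations. Section \ref{sec:an}
recovers the two analysis theorems of \cite{XPD}. The main results are proved in
Section \ref{sec:design}, which does not depend on Section \ref{sec:an}.
Section \ref{sec:ex} contains the example, and Section \ref{sec:con} concludes.
Theorems are numbered as in the arXiv version of \cite{XPD}.

\section{QUANTUM SYSTEMS}\label{sec:sys}

We write $^*$ for the adjoint of an operator, $^\#$ for the entrywise adjoint or
complex conjugate, and $X^\dag=(X^\#)^T$. Also, $\He(X)=X+X^\dag$, and $\col$
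stacks blocks in a column. With block sizes determined by the context, let
\[
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
A matrix $X$ is called \emph{doubled-up} if $X^\#=\Sigma X\Sigma$, that is, if
it has the form
$\left[\begin{smallmatrix}X_1&X_2\\X_2^\#&X_1^\#\end{smallmatrix}\right]$. Sums,
products and adjoints of such matrices are again doubled-up.

Let $a$ be a vector of $n$ annihilation operators and let $x=\col(a,a^\#)$. Then
$x^\#=\Sigma x$, and the canonical commutation relations read
\begin{equation}\label{ccr}
[x_j,x_l^*]=J_{jl},\qquad [x_j,x_l]=(J\Sigma)_{jl}.
\end{equation}
A linear quantum system $(S,L,H)$ has
\begin{equation}\label{sys}
H=\tfrac12x^\dag\hat Mx,\qquad L=\tilde Nx,
\end{equation}
where $\hat M$ is Hermitian and doubled-up and
$\tilde N\in\mathbb C^{m\times2n}$. We put
$N=\col(\tilde N,\tilde N^\#\Sigma)$, so that $\col(L,L^\#)=Nx$, and
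\begin{equation}\label{drift}
\hat F=-iJ\hat M-\tfrac12JN^\dag JN,\qquad \Gamma=J\Sigma\tilde N^T.
\end{equation}

The input fields are in the vacuum state. The generator does not involve $S$ and
is $\mathcal G(X)=-i[X,H]+\mathcal L(X)$, where
\[
\mathcal L(X)=\tfrac12\sum_kL_k^*[X,L_k]+\tfrac12\sum_k[L_k^*,X]L_k .
\]
As in \cite{JG}--\cite{XPD}, it determines the expectation of a quadratic
observable in the Heisenberg picture through
\begin{equation}\label{dyn}
\frac{d}{dt}\langle X(t)\rangle=\langle\mathcal G(X)(t)\rangle .
\end{equation}
The cost associated with a matrix $\hat R>0$ is
\[
\mathcal J(\hat R)=\limsup_{T\to\infty}\frac1T\int_0^T
\langle x(t)^\dag\hat Rx(t)\rangle\,dt .
\]
Throughout, the initial state is any state with
$\langle x^\dag x\rangle<\infty$. This condition is implicit in \cite{XPD},
since it is needed for the integrand to be finite.

The following lemma contains all of the operator algebra required for the
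theorems.

\begin{lemma}\label{lem:cost}
Consider the system (\ref{sys}). If a matrix $\Pi\ge0$ satisfies
\begin{equation}\label{lyap}
\He(\Pi\hat F)+\hat R\le0,
\end{equation}
then $\mathcal J(\hat R)\le\Tr(\Gamma^\dag\Pi\Gamma)$.
\end{lemma}

\emph{Proof:}
By (\ref{ccr}) and $\Sigma\hat M^T\Sigma=\hat M$,
\begin{gather*}
[x,H]=\tfrac12J\hat Mx+\tfrac12J\Sigma\hat M^Tx^\#=J\hat Mx,\\
[x_j,L_k]=\Gamma_{jk},\qquad [L_k^*,x_j]=-(J\tilde N^\dag)_{jk}.
\end{gather*}
Since $JN^\dag J=\begin{bmatrix}J\tilde N^\dag&-\Gamma\end{bmatrix}$, it follows
that
\[
\mathcal G(x)=-iJ\hat Mx+\tfrac12(\Gamma L^\#-J\tilde N^\dag L)=\hat Fx .
\]
The Leibniz rule for commutators gives
\[
\mathcal G(x_j^*x_l)=\mathcal G(x_j)^*x_l+x_j^*\mathcal G(x_l)
+\sum_k[x_j,L_k]^*[x_l,L_k],
\]
where each of the two sums in $\mathcal L$ supplies half of the last term.
Multiplying by $\Pi_{jl}$ and summing, we obtain
\begin{equation}\label{gen}
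\mathcal G(x^\dag\Pi x)=x^\dag\He(\Pi\hat F)x+\Tr(\Gamma^\dag\Pi\Gamma).
\end{equation}
For any matrix $X\ge0$, we have $x^\dag Xx=(X^{1/2}x)^\dag(X^{1/2}x)\ge0$.
Therefore, (\ref{dyn}), (\ref{lyap}), (\ref{gen}) and $\Pi\ge0$ imply
\[
\int_0^T\langle x(t)^\dag\hat Rx(t)\rangle\,dt
\le\langle x(0)^\dag\Pi x(0)\rangle+T\Tr(\Gamma^\dag\Pi\Gamma).
\]
Dividing by $T$ and letting $T\to\infty$ completes the proof.
\hfill$\Box$

\section{PERTURBATIONS OF THE HAMILTONIAN}\label{sec:pert}

Following \cite{XPD}, we take $H=H_1+H_2+H_3$, where
\begin{equation}\label{ham}
\begin{gathered}
H_1=\tfrac12x^\dag Mx,\qquad H_2=\tfrac12x^\dag E^\dag\Delta Ex,\\
H_3=\tfrac12x^\dag Kx
\end{gathered}
\end{equation}
are the nominal, perturbation and controller Hamiltonians. The matrices $M$,
$E$, $\Delta$, $K$ are constant and doubled-up, and $M$, $\Delta$, $K$ are
Hermitian. For a given $\gamma>0$, the two perturbation sets are
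\[
\mathcal W_3=\{H_2:\|\Delta\|\le\tfrac2\gamma\},\quad
\mathcal W_4=\{H_2:0\le\Delta\le\tfrac4\gamma I\}.
\]
Diagonalizing $\Delta$ shows that
\begin{align}
4I-\gamma^2\Delta^2&\ge0\quad\text{for }H_2\in\mathcal W_3,\label{w3}\\
\Delta-\tfrac\gamma4\Delta^2&\ge0\quad\text{for }H_2\in\mathcal W_4.\label{w4}
\end{align}
The system is of the form (\ref{sys}) with $\hat M=M+K+E^\dag\Delta E$. Writing
$F=-iJM-\frac12JN^\dag JN$ and $F_K=F-iJK$, we have
\begin{equation}\label{closed}
\hat F=F_K-iJE^\dag\Delta E .
\end{equation}

For a doubled-up matrix $P>0$, the cost bounds of \cite{XPD} are stated in terms
of the constants
\begin{align*}
\tilde\lambda&=\Tr\Big(PJN^\dag\begin{bmatrix}I&0\\0&0\end{bmatrix}NJ\Big)
=\Tr(\tilde NJPJ\tilde N^\dag),\\
\mu&=\Tr(\tilde N^\#\Sigma JE^\dag EJ\Sigma\tilde N^T)
=\Tr(\Gamma^\dag E^\dag E\Gamma).
\end{align*}
In \cite{XPD}, $\mu$ is written without the trace. That expression is a scalar
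when $m=1$, and the trace is its sum over the channels when $m>1$. Since
$J\Sigma=-\Sigma J$ and $\Sigma P\Sigma=P^\#$, we have
$\Gamma^\dag P\Gamma=(\tilde NJPJ\tilde N^\dag)^\#$, and so
\begin{equation}\label{trace}
\Tr(\Gamma^\dag P\Gamma)=\tilde\lambda .
\end{equation}

The small gain results will use Lemma \ref{lem:cost} with $\Pi=P$. For the Popov
results, we need the following choice.

\begin{lemma}\label{lem:popov}
Let $H_2\in\mathcal W_4$, let $P>0$ be doubled-up and let $\theta\ge0$. Define
\begin{gather*}
U=\tfrac12\Delta E,\qquad \Pi=P+\theta U^\dag E,\\
C=2iEJP+E+\theta EF_K .
\end{gather*}
Then $\Pi>0$,
$\Tr(\Gamma^\dag\Pi\Gamma)\le\tilde\lambda+\frac{2\theta}\gamma\mu$, and
\begin{equation}\label{popov}
\He(PF_K+U^\dag C)=\He(\Pi\hat F)+E^\dag\Delta E .
\end{equation}
\end{lemma}

\emph{Proof:}
The first two claims follow from (\ref{trace}) and
$P\le\Pi\le P+\frac{2\theta}\gamma E^\dag E$. By (\ref{closed}),
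\begin{align*}
\Pi\hat F={}&PF_K-2iPJE^\dag U\\
&+\theta U^\dag EF_K-2i\theta U^\dag EJE^\dag U .
\end{align*}
The second term is the adjoint of $2iU^\dag EJP$, and the last term is
skew-Hermitian. Hence $\He(\Pi\hat F)=\He(PF_K+U^\dag(C-E))$, which is
(\ref{popov}).
\hfill$\Box$

\section{PERFORMANCE ANALYSIS}\label{sec:an}

In this section there is no controller, so $K=0$ and $F_K=F$. The cost is
$\mathcal J(R)$ for a given $R>0$.

\subsection{Analysis by the Small Gain Approach}

\begin{theorem}\label{th1}
Consider the system (\ref{sys}), (\ref{ham}) with $K=0$ and
$H_2\in\mathcal W_3$. Suppose that a doubled-up matrix $P>0$ and a constant
$\tau>0$ satisfy
\[
\Lambda_1=\begin{bmatrix}
\He(PF)+\frac{E^\dag E}{\gamma^2\tau^2}+R&2PJE^\dag\\
2EJP&-I/\tau^2\end{bmatrix}\le0 .
\]
Then $\mathcal J(R)\le\tilde\lambda$.
\end{theorem}

\emph{Proof:}
For $Z=\col(I,-\frac i2\Delta E)$, equation (\ref{closed}) gives
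\[
Z^\dag\Lambda_1Z=\He(P\hat F)+R
+\frac{E^\dag(4I-\gamma^2\Delta^2)E}{4\gamma^2\tau^2}.
\]
The result follows from (\ref{w3}), Lemma \ref{lem:cost} and (\ref{trace}).
\hfill$\Box$

\subsection{Analysis by the Popov Approach}

\begin{theorem}\label{th2}
Consider the system (\ref{sys}), (\ref{ham}) with $K=0$ and
$H_2\in\mathcal W_4$. Suppose that a doubled-up matrix $P>0$ and a constant
$\theta\ge0$ satisfy
\[
\Lambda_2=\begin{bmatrix}\He(PF)+R&C^\dag\\C&-\gamma I\end{bmatrix}\le0,
\]
where $C=2iEJP+E+\theta EF$. Then
$\mathcal J(R)\le\tilde\lambda+\frac{2\theta}\gamma\mu$.
\end{theorem}

\emph{Proof:}
Take $U$ and $\Pi$ from Lemma \ref{lem:popov}. For $Z=\col(I,U)$, equation
(\ref{popov}) gives
\[
Z^\dag\Lambda_2Z=\He(\Pi\hat F)+R+E^\dag(\Delta-\tfrac\gamma4\Delta^2)E .
\]
The result follows from (\ref{w4}) and Lemmas \ref{lem:cost} and
\ref{lem:popov}.
\hfill$\Box$

\section{COHERENT GUARANTEED COST CONTROLLER DESIGN}\label{sec:design}

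We now include the controller Hamiltonian $H_3$ and prove the main results. The
cost is $\mathcal J(R+\rho K^2)$, where $R>0$ and $\rho>0$ are given. As in
\cite{XPD}, the design variables are a scalar $q>0$ and a Hermitian doubled-up
matrix $Y$, and they determine
\begin{equation}\label{var}
P=q^{-1}I,\qquad K=q^{-1}Y .
\end{equation}
Both LMIs contain the matrix
\[
A=qF^\dag+Fq+iYJ-iJY=q\He(F_K),
\]
for which $PAP=\He(PF_K)$.

\subsection{Controller Design by the Small Gain Approach}

\begin{theorem}\label{th3}
Consider the system (\ref{sys}), (\ref{ham}) with $H_2\in\mathcal W_3$. Suppose
that $q>0$, a Hermitian doubled-up matrix $Y$ and $\tau>0$ satisfy
$\Lambda_3\le0$, where
\[
\setlength{\arraycolsep}{3pt}
\Lambda_3=\begin{bmatrix}
A+4\tau^2JE^\dag EJ&Y&qR^{\frac12}&qE^\dag\\
Y&-I/\rho&0&0\\
qR^{\frac12}&0&-I&0\\
qE&0&0&-\gamma^2\tau^2I\end{bmatrix}.
\]
Then, with $P$ and $K$ as in (\ref{var}),
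\[
\mathcal J(R+\rho K^2)\le\tilde\lambda .
\]
\end{theorem}

\emph{Proof:}
Let $Z=\col(P,\ \rho K,\ R^{\frac12},\ i\Delta EJP)$. Multiplying out and using
(\ref{closed}), we obtain
\begin{align*}
0\ge Z^\dag\Lambda_3Z
={}&\He(PF_K)+4\tau^2PJE^\dag EJP\\
&+(2\rho K^2-\rho K^2)+(2R-R)\\
&+\He(-iPJE^\dag\Delta E)\\
&-\gamma^2\tau^2PJE^\dag\Delta^2EJP\\
={}&\He(P\hat F)+R+\rho K^2\\
&+\tau^2PJE^\dag(4I-\gamma^2\Delta^2)EJP .
\end{align*}
The last term is non-negative by (\ref{w3}). Thus, Lemma \ref{lem:cost} applies
with $\Pi=P$, and (\ref{trace}) gives the bound.
\hfill$\Box$

\subsection{Controller Design by the Popov Approach}

\begin{theorem}\label{th4}
Consider the system (\ref{sys}), (\ref{ham}) with $H_2\in\mathcal W_4$. Suppose
that $q>0$, a Hermitian doubled-up matrix $Y$ and $\theta\ge0$ satisfy
\[
\Lambda_4=\begin{bmatrix}
A&B^\dag&Y&qR^{\frac12}\\
B&-\gamma I&0&0\\
Y&0&-I/\rho&0\\
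qR^{\frac12}&0&0&-I\end{bmatrix}\le0,
\]
where $B=2iEJ+Eq+\theta EFq-i\theta EJY$. Then, with $P$ and $K$ as in
(\ref{var}),
\[
\mathcal J(R+\rho K^2)\le\tilde\lambda+\frac{2\theta}\gamma\mu .
\]
\end{theorem}

\emph{Proof:}
Take $U$, $\Pi$ and $C$ from Lemma \ref{lem:popov}, and note that $BP=C$. Let
$Z=\col(P,\ U,\ \rho K,\ R^{\frac12})$. Multiplying out and using (\ref{popov}),
we obtain
\begin{align*}
0\ge Z^\dag\Lambda_4Z
={}&\He(PF_K+U^\dag C)-\gamma U^\dag U\\
&+(2\rho K^2-\rho K^2)+(2R-R)\\
={}&\He(\Pi\hat F)+R+\rho K^2\\
&+E^\dag(\Delta-\tfrac\gamma4\Delta^2)E .
\end{align*}
The last term is non-negative by (\ref{w4}). Thus, Lemma \ref{lem:cost} applies,
and the trace estimate in Lemma \ref{lem:popov} gives the bound.
\hfill$\Box$

\begin{remark}
Theorems 1--4 of \cite{XPD} assume the same four LMIs in strict form. Their
bounds are $\tilde\lambda+\delta/\tau^2$, where $\delta\ge0$, in the small gain
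case and $\tilde\lambda+4\theta\mu/\gamma$ in the Popov case. Since $\mu\ge0$,
they follow from the theorems above. Moreover, each proof gives
$\He(\Pi\hat F)\le-R<0$ with $\Pi>0$. Hence $\hat F$ is Hurwitz for every
admissible $\Delta$, and no separate stability assumption is needed.
\end{remark}

\begin{remark}
The factor of two can be traced to the proof of \cite[Lemma 3]{JPU}. With
$z=Ex$, the constant term of $\mathcal L(H_2)$ appears there as
$[z,L]^\dag\Delta[z,L]$, whereas (\ref{gen}) shows that it is half of this
quantity. Because $\Delta\ge0$, the inequalities drawn from it in \cite{JPU} and
\cite{XPD} remain valid.
\end{remark}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:ex}

To show that the number $2$ in Theorems \ref{th2} and \ref{th4} cannot be
replaced by a smaller constant, we consider a detuned degenerate parametric
amplifier with one mode. Let $\theta>1$, $\epsilon=1/\theta$, $L=\sqrt2\,a$,
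$\gamma=4$, $\Delta=I$ and
\[
M=\begin{bmatrix}1&i(1-\epsilon)\\-i(1-\epsilon)&1\end{bmatrix},\qquad
E=\tfrac12(I+\Sigma).
\]
Then $H_2\in\mathcal W_4$ and $F=-I-iJ+(1-\epsilon)\Sigma$. We choose
$q=2/\theta$, $Y=0$ and
\[
R=r\big(\theta I-(\theta-1)\Sigma\big)>0,\qquad 0<r<1 .
\]
Since $E\Sigma=E$, we have $B=C=0$ for $P=q^{-1}I$. Also, $\He(PF)=-R/r$.
Therefore $\Lambda_2<0$ and, by a Schur complement, $\Lambda_4<0$. The constants
are $\tilde\lambda=\theta$ and $\mu=1$. Thus, our bound is $3\theta/2$, while
the bound of \cite{XPD} is $2\theta$.

To find the exact cost, let $y_1=(a+a^*)/\sqrt2$ and $y_2=(a-a^*)/(i\sqrt2)$.
Then $x^\dag Rx=r(y_1^2+(2\theta-1)y_2^2)$ and
\[
\mathcal G(y_1)=-\epsilon y_1+y_2,\qquad
\mathcal G(y_2)=-2y_1-(2-\epsilon)y_2 .
\]
The identity (\ref{gen}) holds for every Hermitian $\Pi$. It shows that
$u=\langle y_1^2\rangle$, $v=\langle y_2^2\rangle$ and
$w=\frac12\langle y_1y_2+y_2y_1\rangle$ satisfy
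\begin{align*}
\dot u&=-2\epsilon u+2w+1,\\
\dot v&=-2(2-\epsilon)v-4w+1,\\
\dot w&=-2u+v-2w .
\end{align*}
As $\hat F$ is Hurwitz, these moments converge. With
$d=2+2\epsilon-\epsilon^2$, their limits are
\[
u_\infty=\frac{7-2\epsilon}{4d},\quad
v_\infty=\frac{3+\epsilon}{2d},\quad
w_\infty=\frac{3\epsilon-4}{4d}.
\]
Consequently,
\begin{align*}
\mathcal J(R)&=r\big(u_\infty+(2\theta-1)v_\infty\big)\\
&=r\big(\tfrac32\theta-u_\infty\big)>r\big(\tfrac32\theta-\tfrac78\big).
\end{align*}
For any $c<2$, this exceeds
$\tilde\lambda+c\theta\mu/\gamma=(1+c/4)\theta$ when $r$ is close to $1$ and
$\theta$ is large. Hence, the constant $2$ is the smallest one that is valid for
all systems, even when the LMIs are required to be strict.

\section{CONCLUSION}\label{sec:con}

For linear quantum systems with constant quadratic Hamiltonian perturbations, we
have derived the small gain and Popov guaranteed cost theorems of \cite{XPD}
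from one generator identity and one multiplication of each LMI by a block
column. The derivation also gives the best coefficient for the Popov term. It
relies on the linearity of the perturbed system, so it does not replace the
operator methods of \cite{PUJ} for non-quadratic perturbations.

\end{document}
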